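\documentclass[11pt]{article}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\en}{\mathbf{en}}
\newcommand{\req}{\mathbf{req}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\tOm}{\widetilde{\Omega}}

\title{Which Agent--Resource Graphs Make\\ Coalitional Resource Games Tractable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Coalitional Resource Game, agents pool resources to pay for goals. A coalition is successful if it can afford to
satisfy all its members. Shrot, Aumann and Kraus (AAMAS 2009) and Chitnis, Hajiaghayi and Liaghat (AAAI 2011) asked which
parts of a game make the Successful Coalition problem (SC) hard. We study this question for every graph $B$ that records
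which agent uses which resource, where each resource is specified as written in unary or in binary. The \emph{width} $w$
of $B$ is a version of treewidth in which no bag may contain two binary resources. We prove the following.
\begin{enumerate}
\item On inputs of size $N$, SC can be decided in time $N^{O(w+1)}$ if the agents have disjoint goal sets, and in time
$|C|^{|C|}N^{O(w+1)}$ for a coalition $C$ in general.
\item Every binary constraint satisfaction instance with at most $w/\mathrm{polylog}\,w$ constraints and domain size $n$
reduces to SC on $B$ in time $f(B)\,n^{O(1)}$. This needs no complexity assumption.
\item Assuming FPT${}\ne{}$W[1], SC on a recursively enumerable class of such graphs is FPT in the number of agents plus
resources if and only if the class has bounded width.
\end{enumerate}
The dichotomy extends to seven related problems. It also shows that the published claim that SC is always FPT in this
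parameter is false unless FPT${}={}$W[1].
\end{abstract}

\section{Introduction}

\subsection{Coalitions}
Agents who cannot reach their goals alone may be able to reach them by pooling what they own. Before predicting which
coalitions will form, one has to recognize those that can succeed. In the model of Wooldridge and Dunne~\cite{WD} this is
already NP-complete. Later work~\cite{SAK,CHL} looked for the source of the hardness by bounding the numbers of agents,
goals and resources.

These numbers do not describe how the agents interact. A system may be large although each agent competes for only a few
resources. We therefore fix the graph of who uses what, and ask how hard the games on that graph are. We give a single
graph parameter that yields both an algorithm and a hardness result for every graph.

\subsection{Formal Model of Coalitional Resource Games}
A \emph{Coalitional Resource Game} (CRG) has finite sets $Ag$ of agents, $G$ of goals and $R$ of resources. Agent $i$ wants
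any one goal from a set $G_i\subseteq G$ and owns $\en(i,r)$ units of resource $r$. Goal $g$ needs $\req(g,r)$ units of
$r$. These numbers are non-negative integers, and both functions extend to sets by summation. A \emph{coalition} is a
non-empty set $C\subseteq Ag$. We write $succ(C)$ for the family of all $G'\subseteq G$ such that
\[
G'\cap G_i\ne\emptyset\quad\text{for all }i\in C,\qquad \req(G',r)\le\en(C,r)\quad\text{for all }r\in R.
\]
The coalition is \emph{successful} if $succ(C)\neq\emptyset$. A set $G'$ \emph{respects} a bound $\bb$ if
$\req(G',r)\le\bb(r)$ for all $r$.

\begin{definition}
A \textbf{pattern} is a simple bipartite graph $B$ with sides $Ag$ and $R$ in which some resources are marked
\textbf{heavy}. All agents and all other resources are \textbf{light}. A game is \textbf{on} $B$ if
\begin{itemize}
\item whenever $ir$ is not an edge, $\en(i,r)=0$ and $\req(g,r)=0$ for all $g\in G_i$;
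\item amounts of heavy resources are written in binary, and amounts of light resources in unary.
\end{itemize}
\end{definition}

Marking every resource heavy gives the usual binary encoding, and marking none gives the unary one. The pattern is part of
the input, whose size is denoted by $N$.

A \emph{selection} chooses one goal $g_i\in G_i$ for every agent. If the sets $G_i$ are disjoint, then $Ag$ is successful
exactly when some selection satisfies $\sum_i\req(g_i,r)\le\en(Ag,r)$ for every $r$. Up to adding constants, this is an
arbitrary system of inequalities $\sum_i\theta_{r,i}(x_i)\le b_r$ with integer-valued functions $\theta_{r,i}$ given by
tables. Our results on successful coalitions thus apply to all such systems of additive inequalities.

\section{Problem Definitions and Previous Work}

\subsection{Problems Related to Coalition Formation}
We consider the ten problems listed in~\cite{CHL}. An instance consists of a CRG and the objects named in the question.
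\begin{enumerate}
\item \textsc{Successful Coalition} (SC). Is $succ(C)$ non-empty?
\item \textsc{Exists a Successful Coalition of Size $k$} (ESCK). Can some $k$ agents succeed?
\item \textsc{Maximal Coalition} (MAXC). Do all proper supersets of $C$ fail?
\item \textsc{Maximal Successful Coalition} (MAXS). Are the answers to SC and MAXC both YES?
\item \textsc{Necessary Resource} (NR). Does every member of $succ(C)$ use a positive amount of $r$?
\item \textsc{Strictly Necessary Resource} (SNR). Are the answers to SC and NR both YES?
\item \textsc{$(C,G_0,r)$-Optimality} (CGRO). Does $G_0\in succ(C)$ minimize the use of $r$ over $succ(C)$?
\item \textsc{R-Pareto Efficient Goal Set} (RPEGS). Given any goal set $G_0$, is there no member of $succ(C)$ that uses
at most as much as $G_0$ of every resource and less of some resource?
\item \textsc{Successful Coalition with Resource Bound} (SCRB). Does some member of $succ(C)$ respect $\bb$?
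\item \textsc{Conflicting Coalitions} (CC). Is it true for all $G'\in succ(C_1)$ and $G''\in succ(C_2)$ that $G'$ and
$G''$ respect $\bb$ while $G'\cup G''$ does not?
\end{enumerate}

\subsection{Previous Work}
Shrot, Aumann and Kraus~\cite{SAK} began the parameterized study of CRGs. Chitnis, Hajiaghayi and Liaghat~\cite{CHL}
proved that SC is W[1]-hard in $|C|$ and transferred this hardness to other problems. Both papers state FPT results for the
parameter $|Ag|+|R|$, and the second leaves CC open for that parameter. We return to these statements in
Section~\ref{sec:revisit}.

For constraints of bounded arity given by tables, the role of the constraint graph is well understood. Grohe, Schwentick
and Segoufin~\cite{GSS} proved that bounded treewidth characterizes tractability unless FPT${}={}$W[1]; see
also~\cite{Grohe}. Marx~\cite{Marx} introduced embeddings that make this quantitative. Chekuri and Ene~\cite{CE}, building
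on Chuzhoy~\cite{Chu}, embed an expander with $t/\mathrm{polylog}\,t$ vertices into any graph of treewidth $t$ with
constant congestion. Marx's running-time bound assumes the Exponential Time Hypothesis, which was refuted in 2026;
see~\cite{Gaspers} for a proof and the original references. We do not use that hypothesis.

For additive inequalities, treewidth is not the right measure. Ganian, Ordyniak and Ramanujan~\cite{GOR} solve integer
programs of bounded incidence treewidth when all partial sums are small. With large numbers, two inequalities already
express the W[1]-hard problem $k$-SUM~\cite{ALW}, and their pattern has treewidth two. Abo Khamis et al.~\cite{FAQ} give
algorithms for database queries with additive inequalities, together with lower bounds for particular queries. For
approximate counting, the contrast between one inequality and two is studied in~\cite{AIMPS}. These works do not classify
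all patterns.

\section{Parameterized Complexity and Graph Tools}
A problem with parameter $k$ is \emph{fixed-parameter tractable} (FPT) if it can be solved in time $f(k)N^{O(1)}$ for a
computable $f$. An \emph{FPT-reduction} runs in such time and bounds the new parameter by a computable function of $k$. A
problem is \emph{W[1]-hard} if \textsc{Clique}, parameterized by the clique size, has an FPT-reduction to it. It is
\emph{co-W[1]-hard} if its complement is W[1]-hard. See~\cite{book} for background.

A \emph{binary CSP} has variables with domain $\{0,\dots,n-1\}$, where $n\ge2$, and constraints that each list the allowed
value pairs for two distinct variables. Its \emph{constraint graph} has an edge for every constraint. Finding a $k$-clique
is a binary CSP with $\binom k2$ constraints.

A \emph{tree decomposition} of a graph assigns a set of vertices, called a bag, to each node of a tree. Every edge must lie
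in a bag, and the nodes whose bags contain a given vertex must form a non-empty subtree. The \emph{treewidth} $\tw$ is the
least possible maximum bag size, minus one. Every clique lies in a bag, and taking minors does not increase treewidth.

For disjoint vertex sets $X,Y$, let $e(X,Y)$ count the edges between them, and let $d(X)=e(X,\overline X)$. A vertex set $W$
is \emph{$\alpha$-well-linked} if $d(X)\ge\alpha\min\{|W\cap X|,|W\setminus X|\}$ for every vertex set $X$. Paths and
cycles have no repeated vertices; in a multigraph, two parallel edges form a cycle. Logarithms have base two. We write
$\tOm(x)$ for a quantity that is at least $x/\log^c x$ for an absolute constant $c$ and all sufficiently large $x$.

Apart from textbook facts we use two results. The first combines the degree-three sparsifier of Chekuri and
Chuzhoy~\cite{CC3} with the relation between treewidth and well-linked sets~\cite{Reed}.

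\begin{theorem}[\cite{CC3,Reed}]\label{thm:sparse}
Every graph of treewidth $t$ has a subgraph of maximum degree at most $3$ that contains a set $W$ of $\tOm(t)$ vertices with
the following property. Any two disjoint subsets of $W$ of equal size $p$ are joined in the subgraph by $p$ vertex-disjoint
paths.
\end{theorem}

The second is Chuzhoy's theorem on routing with grouping, with one terminal taken from each group.

\begin{theorem}[\cite{Chu}]\label{thm:route}
There is an absolute constant $c_0\ge1$ such that the following holds. Let $W$ be an $\alpha$-well-linked set of $k$
vertices of degree one in a graph, where $0<\alpha\le1$. Then $W$ has a subset $W'$ of size $\alpha\cdot\tOm(k)$ such that any
collection of disjoint pairs from $W'$ can be joined by paths that together use each edge at most $c_0$ times.
\end{theorem}

\section{Our Results \& Techniques}

\begin{definition}
The \textbf{width} $w(B)$ of a pattern $B$ is the least $k$ such that $B$ has a tree decomposition in which every bag
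contains at most $k$ light vertices and at most one heavy vertex.
\end{definition}

\begin{theorem}\label{thm:alg}
SC on a pattern of width $w$ can be decided in time $|C|^{|C|}N^{O(w+1)}$. If the goal sets of the agents are disjoint,
it can be decided in time $N^{O(w+1)}$.
\end{theorem}

Our main result is a converse that holds for each individual pattern.

\begin{theorem}\label{thm:main}
There are an absolute constant $c$, a computable function $f$ and an algorithm with the following behavior. The input is a
pattern $B$ of width $w$ and a binary CSP with domain size $n$ and at most
\[
\frac{w}{c\log^c(w+2)}
\]
constraints. In time $f(B)\,n^c$ the algorithm outputs a game on $B$, with disjoint goal sets, in which $Ag$ is successful
if and only if the CSP is satisfiable.
\end{theorem}

\begin{theorem}\label{thm:dich}
Let $\mathcal B$ be a recursively enumerable class of patterns. If $\mathcal B$ has bounded width, then SC on $\mathcal B$
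is FPT in $|C|$, and is solvable in polynomial time for disjoint goal sets. Otherwise it is W[1]-hard in $|Ag|+|R|$, even for
disjoint goal sets.
\end{theorem}

Theorem~\ref{thm:main} also controls the degree of the running time. Let $\eta(B)$ be the infimum of all $a$ such that SC on
the fixed pattern $B$ can be solved in time $O(N^a)$. Let $\gamma(m)$ be the infimum of all $a$ such that binary CSPs with
at most $m$ constraints can be solved in time $O(n^a)$. Theorems~\ref{thm:alg} and~\ref{thm:main} immediately give the
following.

\begin{corollary}\label{cor:exp}
For every pattern $B$ of width $w$ and every integer $1\le m\le w/(c\log^c(w+2))$,
\[
\gamma(m)/c\ \le\ \max\{1,\eta(B)\}\ \le\ O(w+1).
\]
In particular, if $\gamma(m)=m^{1-o(1)}$, then $\eta(B)=w^{1\pm o(1)}$ as $w\to\infty$, uniformly over all patterns.
\end{corollary}

The assumption in the last sentence is unproved. The best upper bound we know is $\gamma(m)=O(m/\sqrt{\log m})$, which
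follows from~\cite{Gaspers}. Figure~\ref{fig} summarizes our results for the other problems.

\begin{figure}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & Bounded width & Unbounded width\\ \hline
SC, ESCK, MAXS, SNR, SCRB & FPT & W[1]-hard\\ \hline
MAXC, CGRO, RPEGS & FPT & co-W[1]-hard\\ \hline
NR (width after deleting the resource $r$) & FPT & co-W[1]-hard\\ \hline
CC & co-NP-hard on a fixed star & co-W[1]-hard\\ \hline
\end{tabular}
\caption{Results for recursively enumerable classes of patterns and the parameter $|Ag|+|R|$.}\label{fig}
\end{figure}

\paragraph{Examples.}
Let $\lambda(B)$ be the largest number of paths between two distinct heavy resources such that no two of the paths share
a light vertex. Put $\lambda(B)=0$ if there are fewer than two heavy resources. Corollary~\ref{cor:sandwich} shows that
$w(B)\ge\max\{\tw(B),\lambda(B)\}$. In the following examples all resources are heavy.
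\begin{itemize}
\item One resource shared by $k$ agents has width $1$. Two such resources have width $k$.
\item Let $B_1$ consist of two end resources and one agent adjacent to both. Form $B_{k+1}$ by joining two copies of $B_k$
in series and adding an agent adjacent to the two outer ends. If agents are viewed as edges, $B_k$ is a simple outerplanar
graph, a piece of the Farey graph. So its treewidth is at most two, and no two resources are joined by four internally
disjoint paths. Yet $\lambda(B_k)\ge k$, and the class is hard.
\item Take $t$ resources and, for each pair, one agent adjacent to that pair. Both $\tw$ and $\lambda$ are at most $t$.
Every tree decomposition has a bag whose removal leaves at most $t/2$ resources in each component, so the width is
$\Omega(t^2)$. Thus treating $\tw$ and $\lambda$ separately would lose a square root in Theorem~\ref{thm:main}.
\end{itemize}

\paragraph{Techniques.}
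The algorithm is a dynamic program that stores only the least possible consumption of the one heavy resource in a bag.

For hardness we have to transmit values between agents using inequalities. We send each value around a cycle of $B$, where
$x_1\le x_2\le\dots\le x_1$ forces equality. Many cycles may pass through a heavy resource, each in its own digit, but only
a constant number may pass through a light vertex. A closed walk that visits a resource twice will not do, because its two
loops can carry different values. This is why the usual embeddings by paths of low congestion are not enough.

We first show that two vertices joined by many edge-disjoint paths yield all the cycles we need. If no two heavy resources
are joined in this way, we simplify the pattern by the uncrossing argument of Gomory and Hu~\cite{GH}. We then find two
disjoint vertex sets that can act as the two vertices. This last step adapts the clustering method of Chuzhoy~\cite{Chu} and
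of Chekuri and Chuzhoy~\cite{CCdec}. We give a full proof because we need it for degrees that are linear in the size of the
well-linked set.

\section{Patterns of Small Width}

We find the decomposition by the method of Arnborg, Corneil and Proskurowski~\cite{ACP}.

\begin{lemma}\label{lem:find}
A tree decomposition that witnesses $w=w(B)$ can be found in time $N^{O(w+1)}$.
\end{lemma}
\begin{proof}
Try $k=0,1,\dots$ in turn. Call a set \emph{allowed} if it has at most $k$ light vertices and at most one heavy vertex. For
a connected vertex set $K$, let $\partial K$ be its set of neighbors outside $K$. Recursively, call $K$ \emph{good} if
there is $v\in K$ such that $\partial K\cup\{v\}$ is allowed and all components of $B[K]-v$ are good. A good set is a
component of $B$ minus an allowed set, so all good sets can be computed in time $N^{O(k+1)}$. If all components of $B$ are
good, the sets $\partial K\cup\{v\}$ of the recursion form a tree decomposition with allowed bags.

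Conversely, take a rooted tree decomposition with allowed bags, and order the vertices by the depth of their highest bags.
We show by induction on $|K|$ that a connected set $K$ is good if all of $\partial K$ precedes all of $K$. Let $v$ be the
first vertex of $K$. The bags meeting $K$ form a subtree whose root is the highest bag of $v$. Each vertex of $\partial K$
occurs in this subtree and has its highest bag no deeper than that root. Hence the root contains $\partial K\cup\{v\}$,
and this set is allowed. The induction hypothesis applies to the components of $B[K]-v$. In particular, all components of
$B$ are good.
\end{proof}

\begin{lemma}\label{lem:dp}
Given a game on a pattern of width $w$ and integers $0\le\bb(r)\le\en(Ag,r)$, we can decide in time $N^{O(w+1)}$ whether some
selection satisfies $\sum_i\req(g_i,r)\le\bb(r)$ for all $r$.
\end{lemma}
\begin{proof}
Convert the decomposition of Lemma~\ref{lem:find} into a nice one~\cite[Chapter~7]{book}. The root and the leaves have
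empty bags. Every non-leaf node introduces a vertex, introduces an edge, forgets a vertex, or joins two children with equal
bags. Each edge is introduced once. The new bags are subsets of the old ones.

A \emph{partial solution} at a node chooses goals for the agents that occur at or below it. Its \emph{consumption} of $r$
is the sum of $\req(g_i,r)$ over the edges $ir$ introduced at or below the node. We require this sum to be at most
$\bb(r)$ for every $r$. Its \emph{signature} lists the goals of the agents in the bag and the consumptions of the light
resources in the bag. There are at most $(N+1)^w$ signatures. For each signature we store the least consumption of the
bag's heavy resource among the partial solutions with that signature. This consumption counts as $0$ if the bag has no
heavy resource, and the entry is $\infty$ if there is no such partial solution.

A leaf has the single entry $0$. The other tables are computed as follows.
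\begin{itemize}
\item A new agent may take any of her goals, and a new resource has consumption $0$. The stored values are copied. This is
correct for a new heavy resource because the child bag has none.
\item A new edge $ir$ adds $\req(g_i,r)$ to the signature if $r$ is light, and to the stored value if $r$ is heavy.
\item Forgetting a light vertex takes the minimum over its coordinate. Forgetting a heavy resource replaces every finite
value by $0$.
\item At a join we combine all pairs of signatures that agree on goals, adding the light consumptions and the stored
values. We keep the minimum for each resulting signature.
\end{itemize}
In every case we discard results that exceed a bound. The join rule is correct because the two subtrees share no introduced
edge and no vertex outside the bag. The answer is YES exactly when the entry at the root is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
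More generally, let $0\le\bb\le\en(C,\cdot)$. We decide whether some member of $succ(C)$ respects $\bb$. Try every partition
of $C$. In each class $P$, give one member the goal set $\bigcap_{i\in P}G_i$. Give all remaining agents, including those
outside $C$, a goal that costs nothing. The new game is on the same pattern, and we apply Lemma~\ref{lem:dp}.

A selection found in this way gives a member of $succ(C)$ that respects $\bb$, since paying only once for a repeated goal
cannot increase the cost. Conversely, given such a member, assign to each agent of $C$ a goal in it that she wants. The
partition of $C$ by assigned goal is accepted. There are at most $|C|^{|C|}$ partitions. For disjoint goal sets, only the
partition into singletons is needed.
\end{proof}

\section{From Cycles to Games}

\begin{definition}
A \textbf{cycle model} of a graph $F$ in a multigraph $J$ is a family of cycles of $J$, one cycle $Z_x$ for each vertex $x$
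of $F$ and one cycle $Z_e$ for each edge $e$ of $F$, such that $Z_e$ and $Z_x$ share an edge whenever $x$ is an end of $e$.
The \textbf{load} of a vertex or edge of $J$ is the number of members of the family that contain it. The load of the model
is the largest load of a light vertex.
\end{definition}

\begin{lemma}\label{lem:game}
Let $\ell\ge1$ be a constant. Suppose we are given a binary CSP with constraint graph $F$ and a cycle model of $F$ of load
at most $\ell$ in a pattern $B$. Then we can construct in polynomial time a game on $B$, with disjoint goal sets, such that
SC answers YES for $Ag$ if and only if the CSP is satisfiable.
\end{lemma}
\begin{proof}
Each cycle will carry a value in $\{0,\dots,n-1\}$. For a constraint $e$ on the ordered pair $(x,y)$ we use two tests. The
first says that $Z_e$ and $Z_x$ carry the same value. The second says that the values of $Z_e$ and $Z_y$ form a pair
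allowed by $e$. The assignments that pass all tests correspond exactly to the solutions of the CSP. The two cycles of a
test share an edge, and hence an agent. We make one such agent responsible for the test.

Agent $i$ gets a private goal for every assignment to the cycles through $i$ that passes her tests. She has at most $n^\ell$
goals. Number the cycles $Z_1,\dots,Z_q$ and orient each of them. Let $g(j)$ be the value that goal $g$ gives to $Z_j$. For a
resource $r$, let $q_r$ be its load, and let $\rho(j,r)$ be the number of cycles through $r$ with index less than $j$. For
every edge $ir$ and every $g\in G_i$, set $\en(i,r)=n^{q_r}$ and
\[
\req(g,r)=n^{q_r}+\sum_{j:\ Z_j\text{ goes from }i\text{ to }r}g(j)\,n^{\rho(j,r)}
-\sum_{j:\ Z_j\text{ goes from }r\text{ to }i}g(j)\,n^{\rho(j,r)} .
\]
All other amounts are zero. The exponents in the two sums are distinct and less than $q_r$, so $0<\req(g,r)<2n^{q_r}$. For
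light $r$ this is less than $2n^\ell$. For heavy $r$ it has $O(1+q\log n)$ bits. Thus the construction takes polynomial time.

Fix a selection. For $r$ on $Z_j$, let $\delta_{j,r}$ be the value given to $Z_j$ by the agent before $r$, minus the value
given to it by the agent after $r$. The selection is affordable exactly when
\begin{equation}\label{eq:digits}
\sum_{j:\ r\in Z_j}\delta_{j,r}\,n^{\rho(j,r)}\le0\qquad\text{for all }r\in R .
\end{equation}

Suppose the CSP has a solution. Let all agents choose their goals according to it. Then every $\delta_{j,r}$ is zero, and
SC answers YES.

Suppose SC answers YES. Then some selection satisfies~\eqref{eq:digits}. Assume that some $\delta_{j,r}$ is non-zero, and
take the largest such $j$. The differences around $Z_j$ sum to zero, so $\delta_{j,r}\ge1$ for some $r$. For this $r$ and
$\rho=\rho(j,r)$, the left side of~\eqref{eq:digits} is at least $n^\rho-(n-1)\sum_{a=0}^{\rho-1}n^a=1$, a contradiction.
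Hence the agents on each cycle agree on its value. These values pass all tests and give a solution.
\end{proof}

The proof also shows that every affordable selection corresponds to a solution and uses up every resource exactly.

\section{Patterns of Large Width}

In this section we prove that a pattern of width $w$ contains a cycle model, of constant load, of every graph with maximum
degree at most three and up to $\tOm(w)$ vertices.

\subsection{Two Highly Connected Vertices}

\begin{lemma}\label{lem:theta}
Suppose two distinct vertices of a loopless multigraph are joined by $2s$ edge-disjoint paths, where $s\ge1$. Then every
graph $F$ with at most $s$ vertices and maximum degree at most $3$ has a cycle model in it in which each edge has load at most $4$.
\end{lemma}
\begin{proof}
Among all pairs $u\ne v$ and all families of $2s$ edge-disjoint $u$--$v$ paths, choose one of least total length. We claim
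that every vertex $z\notin\{u,v\}$ lies on at most $s$ of the paths. Suppose it lies on $p>s$ of them. Cut these $p$ paths
at $z$ and keep their initial parts. Extend each of the other $2s-p<p$ paths from $v$ back to $z$, using a different final
part for each. This gives $2s$ edge-disjoint $u$--$z$ walks, and at least one final part is unused. Shortening the walks to
paths contradicts our choice.

Orient the paths from $u$ to $v$ and form a bipartite multigraph as follows. Its left side has vertices $u_1,u_2$, and its
right side has vertices $v_1,v_2$. Each $z\notin\{u,v\}$ has a left copy $z^+$ and a right copy $z^-$. An arc $xy$ becomes an
edge $x^+y^-$, except that the $2s$ arcs leaving $u$ are divided equally between $u_1$ and $u_2$, and the $2s$ arcs entering
$v$ are divided equally between $v_1$ and $v_2$. If $z$ lies on $p$ paths, add $s-p$ dummy edges $z^+z^-$.

This multigraph is $s$-regular, so by K\H{o}nig's theorem it splits into $s$ perfect matchings. Among the arcs of one
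matching, two leave $u$ and two enter $v$. Every other vertex has either no arc, or one entering and one leaving arc. These
arcs therefore contain two internally disjoint $u$--$v$ paths. We obtain $s$ edge-disjoint cycles, each through both $u$
and $v$.

Assign different cycles $Z_x$ to the vertices of $F$. For an edge $e=xy$, the cycles $Z_x$ and $Z_y$ have at least two common
vertices. Take a segment of $Z_y$ between two consecutive common vertices and close it along $Z_x$. This is a cycle $Z_e$
that shares an edge with each of them. An edge of $Z_x$ is used only by $Z_x$ and by the at most three cycles $Z_e$ with
$x\in e$.
\end{proof}

\subsection{Removing the Heavy Resources}

A \emph{hub graph} is a simple graph with three kinds of vertices, called light, heavy and hubs, in which every edge has a
light end. Its \emph{torso} is obtained by turning the neighborhood of each hub into a clique and deleting the hubs. Its
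width is defined as for patterns, using tree decompositions of the torso. A pattern is a hub graph without hubs.

\begin{lemma}\label{lem:hub}
For every pattern $B$ there is a hub graph $J$ without heavy vertices such that
\begin{enumerate}
\item[(a)] $J$ is a minor of $B$, and its hubs have degree at most $\lambda(B)$;
\item[(b)] every graph with a cycle model of load at most $\ell$ in $J$ also has one in $B$;
\item[(c)] the torso of $J$ has treewidth at least $w(B)-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\lambda=\lambda(B)$. A \emph{separation} is a pair $(X,Y)$ of sets that cover the vertices, such that $X\cap Y$ contains
only light vertices and no edge joins $X\setminus Y$ to $Y\setminus X$. Its \emph{order} is $|X\cap Y|$. By the max-flow
min-cut theorem, the least order of a separation between two heavy vertices equals the largest number of paths between
them that pairwise share no light vertex.

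Start with $J=B$. We maintain (a), (b) and two more properties: $J$ has width at least $w(B)$, and any two heavy vertices
have a separation of order at most $\lambda$ between them.

Suppose $J$ has two heavy vertices $u,v$. Choose a separation $(X,Y)$ of least order with $u\in X$ and $v\in Y$, and put
$S=X\cap Y$. Let $J_X$ be $J[X]$ together with a new hub adjacent to $S$, and define $J_Y$ in the same way. The set $S$ is a
clique in both torsos. So tree decompositions of the two torsos can be joined at bags containing $S$, which gives a tree
decomposition of the torso of $J$. Hence one of the two graphs, say $J_X$, has width at least that of $J$. We check the
other properties for $J_X$.

There are $|S|$ paths from $u$ to $v$ that pairwise share no light vertex. Each contains exactly one vertex $s\in S$. Let
$P_s$ be its part from $s$ to $v$, so that $P_s-s$ lies in $Y\setminus X$. Contract the union of the paths $P_s-s$ into $v$
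and delete the rest of $Y\setminus X$. The result is $J_X$. Since $|S|\le\lambda$, this proves (a).

For (b), take a cycle model in $J_X$. If a cycle passes through the new hub between $s$ and $s'$, replace these two edges by
an $s$--$s'$ path in $P_s\cup P_{s'}$. The result is a cycle of $J$. The replacement uses the first edges of $P_s$ and
$P_{s'}$, so cycles that shared an edge still do. A light vertex of $Y\setminus X$ lies on at most one path $P_s$, and then
its load is at most the load of $s$.

Next let $p,q\in X$ be distinct heavy vertices. Take a separation $(X',Y')$ of $J$ of order at most $\lambda$ between them.
By symmetry assume that $v\in Y'$, $p\in X'$ and $q\in Y'$. The pairs
\[
(X\cup X',\,Y\cap Y')\qquad\text{and}\qquad(X\cap X',\,Y\cup Y')
\]
are separations, and their orders sum to $|S|+|X'\cap Y'|$. The first separates $u$ from $v$, so its order is at least $|S|$.
The second therefore has order at most $\lambda$. It separates $p$ from $q$, and its second side contains $S$. Restrict it
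to $X$ and put the new hub on the second side. This gives the required separation of $J_X$.

Replace $J$ by $J_X$, which has fewer heavy vertices, and repeat. When at most one heavy vertex is left, delete it. Adding
it back to every bag of an optimal tree decomposition of the remaining torso proves (c).
\end{proof}

\begin{corollary}\label{cor:sandwich}
$\max\{\tw(B),\lambda(B)\}\le w(B)\le(\tw(B)+1)\max\{1,\lambda(B)\}$.
\end{corollary}
\begin{proof}
A decomposition that witnesses $w(B)$ has bags of size at most $w(B)+1$, so $\tw(B)\le w(B)$. For heavy $u\ne v$, follow the
tree from a bag containing $u$ to a bag containing $v$. The last bag containing $u$ meets the next bag in a set of light
vertices that separates $u$ from $v$. So $\lambda(B)\le w(B)$. For the upper bound, take an optimal tree decomposition of the
graph $J$ of Lemma~\ref{lem:hub}, and replace each hub by its neighbors in every bag. This is a tree decomposition of the
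torso, and (a) and (c) give the bound.
\end{proof}

\subsection{Two Disjoint Routers}

Fix an integer $h\ge1$ and put $\alpha=1/(20(\log h+2))$. Call a vertex set $S$ a \emph{router} if
\begin{equation}\label{eq:router}
e(P,Q)\ \ge\ \alpha\min\{e(P,\overline S),\,e(Q,\overline S),\,h\}\qquad\text{for every partition }S=P\cup Q .
\end{equation}

\begin{lemma}\label{lem:split}
Every vertex set $X$ of a graph can be partitioned into routers $S$ with $\sum_S d(S)\le\frac{10}{9}d(X)$.
\end{lemma}
\begin{proof}
Start with $X$, and split parts that violate~\eqref{eq:router} until none is left. For every final part and every edge
leaving it, put a token on the end of the edge inside the part. Let $D(P)$ count the tokens in a set $P$, and put
$D=D(X)=\sum_Sd(S)$. A split into $P$ and $Q$ cuts at most $\alpha\min\{D(P),D(Q),h\}$ edges. We bound the sum of these
minima over all splits.

There are at most $D/h$ splits in which both sides have at least $h$ tokens. Indeed, by induction a part with $D'\ge h$
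tokens gives rise to at most $D'/h-1$ such splits. Together they contribute at most $D$. For any other split, charge one to
each token on a side with the fewest tokens. When a token is first charged, its side has fewer than $h$ tokens. This
number at least halves from one charge to the next. So these splits contribute at most $D(\log h+1)$. Each cut edge has two
tokens, and hence $D\le d(X)+2\alpha D(\log h+2)=d(X)+D/10$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $U$ be a graph of maximum degree at most $h$ with a $1$-well-linked set $W$ of at least $130h$ vertices. Then $U$ has two
disjoint routers that are joined by $h$ edge-disjoint paths.
\end{lemma}
\begin{proof}
Call a set $P$ \emph{small} if $d(P)\le h$ and $|P\cap W|\le h$. Call a set \emph{big} if no small set contains it. Since
$W$ is $1$-well-linked, every cut with at most $h$ edges has a small side. By Menger's theorem, two disjoint big sets are
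therefore joined by $h$ edge-disjoint paths. It remains to find two disjoint big routers.

Singletons are small. Choose a cover $\mathcal P$ of the vertices by non-empty small sets that minimizes
$\sum_{P\in\mathcal P}d(P)$, and subject to this minimizes $\sum_{P\in\mathcal P}|P|$. The cover is a partition. Indeed, the
cut function satisfies
\[
d(P\setminus Q)+d(Q\setminus P)\le d(P)+d(Q).
\]
So if two members $P,Q$ intersect, one of them can be replaced by its difference with the other without increasing its
value of $d$. It remains small, which contradicts our choice.

Let $M$ be the number of edges between different members of $\mathcal P$. Every small set $P$ has $d(P)\ge|P\cap W|$, so
$2M\ge|W|$ and $M\ge65h$. Assign each member independently and uniformly to one of two sides $X_1,X_2$. Let $m_j$ count
those of the $M$ edges that have both ends in $X_j$. Its expectation is $M/4$. The events for two edges are independent
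unless the edges meet a common member of $\mathcal P$. Each edge is related in this way to at most $2h$ edges, including
itself, and each covariance is at most $1/4$. Thus the variance of $m_j$ is at most $Mh/2$. By Chebyshev's inequality,
$\Pr[m_j<M/8]\le32h/M<1/2$. Fix an assignment with $m_1,m_2\ge M/8$. Since $d(X_j)\le M$,
\begin{equation}\label{eq:gain}
\sum_{P\in\mathcal P,\ P\subseteq X_j}d(P)=d(X_j)+2m_j>\tfrac{10}{9}\,d(X_j)\qquad(j=1,2).
\end{equation}

Partition $X_j$ into routers by Lemma~\ref{lem:split}, and suppose that none of them is big. Then each of these routers $S$
lies in a small set $S'$ with $d(S')\le d(S)$. Indeed, if $d(S)\le h$ then $S$ itself is small, and otherwise any small
superset will do. Replace the members of $\mathcal P$ inside $X_j$ by the sets $S'$. By~\eqref{eq:gain} the new cover has a
smaller sum, a contradiction. So each of $X_1$ and $X_2$ contains a big router.
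\end{proof}

\subsection{The Embedding}

\begin{theorem}\label{thm:embed}
There is an absolute constant $c_1$ such that the following holds for every pattern $B$ of width $w$. Every graph $F$ of
maximum degree at most $3$ with at most $w/(c_1\log^{c_1}(w+2))$ vertices has a cycle model of load at most $c_1$ in $B$.
\end{theorem}
\begin{proof}
We may assume that $w$ exceeds any fixed constant, since otherwise a large $c_1$ leaves only the empty graph $F$. Take $J$
from Lemma~\ref{lem:hub} and apply Theorem~\ref{thm:sparse} to its torso. We obtain a subgraph $T$ of maximum degree at most
$3$ and a set $W$ of $\tOm(w)$ vertices. Put $h=\lfloor|W|/130\rfloor$, so that $h=\tOm(w)$ and $h\ge3$.

\medskip\noindent\textbf{Case 1: $\lambda(B)\ge h$.}
Take $h$ paths of $B$ between two heavy resources that pairwise share no light vertex. They are edge-disjoint, and every
light vertex has degree at most two in their union. Lemma~\ref{lem:theta}, applied to this union, gives a model of load at
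most $4$ whenever $F$ has at most $\lfloor h/2\rfloor$ vertices.

\medskip\noindent\textbf{Case 2: $\lambda(B)<h$.}
Every edge of $T$ is an edge of $J$ or joins two neighbors of a hub. Replace each edge of the second kind by a path of
length two through such a hub. This gives a subgraph $U$ of $J$. Its light vertices have degree at most $3$, and its hubs
have degree less than $h$. Vertex-disjoint paths of $T$ become walks of $U$ no two of which share an edge, because every edge has a light
end. Hence $W$ is $1$-well-linked in $U$.

By Lemma~\ref{lem:two} there are disjoint routers $S_1,S_2$ in $U$ and $h$ edge-disjoint paths between them. Shorten the
paths so that their inner vertices avoid $S_1\cup S_2$. For $j=1,2$ and for each path, attach a new leaf to $U[S_j]$ at the
end of that path.

Every set of these leaves is $\alpha$-well-linked in the resulting graph. To see this, consider a cut. Let $a$ and $b$ count
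the leaves of the set whose neighbors lie on the two sides, and let $p$ count the leaves of the set that are cut from their neighbors.
Different leaves correspond to different edges leaving $S_j$, and $a,b\le h$. By~\eqref{eq:router} the cut has at least
$\alpha\min\{a,b\}+p$ edges. One of its sides contains at most $\min\{a,b\}+p$ leaves of the set, as required.

Apply Theorem~\ref{thm:route} to the leaves at $S_1$, and keep only the paths whose leaves are chosen. Then do the same for
the remaining paths at $S_2$. Since $1/\alpha=O(\log h)$, we keep $t=\tOm(h)=\tOm(w)$ paths. For any collection of disjoint pairs
of these paths, their ends in $S_j$ can be joined inside $U[S_j]$ using each edge at most $c_0$ times.

In the union of the $t$ paths, identify all ends in $S_1$ with one vertex and all ends in $S_2$ with another. If $F$ has at
most $\lfloor t/2\rfloor$ vertices, Lemma~\ref{lem:theta} gives a cycle model of $F$ in this multigraph with edge loads at most
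$4$. A cycle through the vertex that represents $S_j$ uses the end edges of two different paths. We regard it as a request to join
the ends of these two paths in $S_j$. Each path occurs in at most four requests at $S_j$. So the requests can be divided
greedily into seven collections of disjoint pairs, and can be routed inside $U[S_j]$ using each edge at most $7c_0$ times.

Insert these routes into the cycles. The results are cycles of $U$, since each cycle receives at most one route in each
$S_j$, and the sets $S_1,S_2$ are disjoint from each other and from all its other vertices. Shared edges remain shared.
Every edge has load at most $7c_0$, so every light vertex has load at most $21c_0$. By Lemma~\ref{lem:hub}(b) there is a model
of load at most $21c_0$ in $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let the CSP have $m$ constraints. Replace each variable by one copy for every constraint in which it occurs, and connect the
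copies by a path of equality constraints. The new CSP is equivalent. Its constraint graph $F$ has $2m$ vertices and maximum
degree at most $3$. If $c$ is large enough, Theorem~\ref{thm:embed} gives a cycle model of $F$ in $B$ of load at most $c_1$.
Exhaustive search finds one in time bounded by a computable function of $B$. Now apply Lemma~\ref{lem:game}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
The first statement follows from Theorem~\ref{thm:alg}. For the second, write an instance of $k$-\textsc{Clique} as a binary
CSP with $\binom k2$ constraints. Enumerate $\mathcal B$ until a pattern appears whose width is large enough for
Theorem~\ref{thm:main}, and apply that theorem. The pattern, and hence $|Ag|+|R|$, depends only on $k$ and can be computed
from it. So this is an FPT-reduction.
\end{proof}

\section{Revisiting the Parameter $|Ag|+|R|$}\label{sec:revisit}

\subsection{The Integer Program}
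The FPT results for $|Ag|+|R|$ in~\cite{SAK,CHL} use an integer program with a variable $x_g$ for each goal and a
constraint for each agent and resource. They appeal to the tractability of integer programs with few constraints. However,
the bounds $0\le x_g\le1$ are constraints too, and their number is not bounded by the parameter. Theorem~\ref{thm:dich} shows
that the argument for SC cannot be repaired unless FPT${}={}$W[1], even when all amounts are unary. The next theorem
determines the classes of patterns on which the claims for the other problems hold.

\begin{theorem}\label{thm:others}
Let $\mathcal B$ be a recursively enumerable class of patterns.
\begin{itemize}
\item If $\mathcal B$ has bounded width, then ESCK, MAXS, SNR, SCRB, MAXC, CGRO and RPEGS on $\mathcal B$ are FPT in $|Ag|$.
\item Otherwise the first four are W[1]-hard and the last three are co-W[1]-hard in $|Ag|+|R|$.
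\item NR on $\mathcal B$ is FPT in $|C|$ if the patterns $B-r$, for $B\in\mathcal B$ and $r$ a resource of $B$, have bounded
width. Otherwise it is co-W[1]-hard in $|Ag|+|R|$.
\end{itemize}
\end{theorem}
\begin{proof}
The proof of Theorem~\ref{thm:alg} solves SCRB, after each bound is capped at $\en(C,r)$. A negative bound is rejected at
once. SNR needs an SC query and an SCRB query with $\bb(r)=0$. CGRO needs a query with $\bb(r)=\req(G_0,r)-1$. RPEGS needs one
query for each resource, in which the bound $\req(G_0,\cdot)$ is lowered by one for that resource. For ESCK, MAXC and MAXS we
solve SC for every coalition.

For hardness, take the game constructed from $k$-\textsc{Clique}, $k\ge2$, in the proof of Theorem~\ref{thm:dich}, and let
$C=Ag$. Then SC is equivalent to MAXS, to ESCK with size $|Ag|$, and to SCRB with bounds no smaller than the endowments.
It is equivalent to SNR for any non-isolated resource, because all requirements on edges are positive. It is the complement
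of MAXC for a coalition that omits one agent. It is also the complement of RPEGS for $G_0=\{g_0\}$, where the new goal $g_0$
is wanted by nobody and needs $\en(Ag,r)+1$ units of every $r$.

For CGRO, first add a value $\bot$ to the clique CSP, and let every constraint allow it only in the pair $(\bot,\bot)$. The
only new solution is the one that is $\bot$ everywhere. Build the game and double all amounts. Fix a cycle $Z$ of the model
and an edge $ir$ of $Z$. Increase $\en(i,r)$ by one, and increase $\req(g,r)$ by one for those $g\in G_i$ that give $Z$ the value
$\bot$. The affordable selections do not change. Let $G_0$ be the selection for the new solution. It uses all of $r$, while
every other affordable selection leaves one unit. Every member of $succ(Ag)$ contains an affordable selection. So $G_0$
is optimal exactly when there is no $k$-clique.

Finally, NR answers NO exactly when $C$ remains successful after the goals that need $r$ are deleted. This is an instance of
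SC on $B-r$. Every instance of SC on $B-r$ arises in this way, by letting no goal need $r$. Now apply
Theorem~\ref{thm:dich}.
\end{proof}

\subsection{Conflicting Coalitions (CC)}
The problem left open in~\cite{CHL} behaves differently, because it also depends on goal sets that are not minimal.

\begin{theorem}
CC is co-NP-hard with three agents and one heavy resource. It is co-W[1]-hard in $|Ag|+|R|$ on every recursively enumerable
class of patterns of unbounded width.
\end{theorem}
\begin{proof}
Take an instance of \textsc{Subset Sum} with positive integers $a_1,\dots,a_n$ and target $t\ge1$. Agent $1$ wants only a
goal $p$, agent $2$ wants only a goal $q$, and both goals cost $t+1$. Agent $3$ wants any of $n$ further goals with costs
$a_1,\dots,a_n$. The endowments are $2t+1$, $t+1$ and $0$. Put $C_1=\{1\}$, $C_2=\{2\}$ and $\bb=2t$.

The only member of $succ(C_2)$ is $\{q\}$, and it respects $\bb$. The members of $succ(C_1)$ consist of $p$ together with
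goals of agent $3$ of total cost at most $t$. No set containing both $p$ and $q$ respects $\bb$. So CC answers NO exactly
when some member of $succ(C_1)$ costs $2t+1$, that is, when some subset sums to $t$.

For the second statement we use an observation from~\cite{CHL}. A goal set is never in conflict with itself, so CC with
$C_1=C_2=C$ is the complement of SC. Now apply Theorem~\ref{thm:dich}.
\end{proof}

\section{Conclusions and Directions for Future Work}
Assuming FPT${}\ne{}$W[1], the width of the agent--resource graph decides on which recursively enumerable classes of patterns
SC is fixed-parameter tractable. It also bounds the exponent of the running time. Conversely, every pattern of width $w$
can simulate every binary CSP with $w/\mathrm{polylog}\,w$ constraints.

Two questions remain. First, our polylogarithmic loss is large, and most of it comes from Theorems~\ref{thm:sparse}
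and~\ref{thm:route}. It would be interesting to find the best bound in Theorem~\ref{thm:embed}. Second, our reduction gives
each agent many goals. With two private goals per agent, SC becomes $0$--$1$ integer programming, and some further patterns
can be solved in polynomial time. For example, resources of degree two then give instances of 2-SAT. We do not classify the
patterns for that case.

\end{document}
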